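\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\disp}{\leq_{\mathrm{disp}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Dispersive comparisons of Tracy-Widom $\beta$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\beta'>\beta>0$, we show that the increasing map which carries $TW_{\beta'}$ to $TW_\beta$ is Lipschitz, and that its best Lipschitz constant is $(\beta'/\beta)^{2/3}$. This is the upper endpoint of Pedreira's range for stochastic domination. In particular, $\beta^{4/3}\Var TW_\beta$ is strictly increasing, and the exponent $4/3$ cannot be lowered. For the pair $(\beta,\beta')=(1,4)$ we also show that the infimum of the slopes of the map is the lower endpoint of that range.
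\end{abstract}

\section{Introduction}

The symmetrized last passage models of Baik and Rains \cite{BR} can be built from a single array of weights, and this leads to inequalities between the three classical Tracy-Widom laws. Pedreira \cite{P} extended these inequalities to all $\beta$. Her theorem compares the positions of the quantiles of two Tracy-Widom laws. Here we compare the distances between quantiles, and we find the best constant in that comparison. This section gives the motivation and the statements. Section \ref{background} collects what we need about the stochastic Airy operator, and Section \ref{proofs} contains the proofs.

We normalize $TW_\beta$ as Ram\'irez, Rider and Vir\'ag do \cite{RRV}, and we write $Q_\beta$ for its quantile function. For $\beta'>\beta>0$ and $\alpha>0$, the theorem of \cite{P} says that
\begin{equation}\label{pedreira}
Q_\beta\geq\alpha Q_{\beta'}\text{ on }(0,1)
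\quad\Longleftrightarrow\quad
\left(\frac{\beta'}{\beta}\right)^{1/3}\leq\alpha\leq\left(\frac{\beta'}{\beta}\right)^{2/3}.
\end{equation}
Baslingker \cite{B1} proved versions of the upper endpoint for finite Hermite and Laguerre ensembles, with or without a spike, and later applied stochastic comparisons to the tails of the other edge eigenvalues \cite{B2}. Baslingker, Krishnapur and Madiman \cite{BKM} proved that each $TW_\beta$ has a log-concave density.

The range in \eqref{pedreira} cannot be enlarged, but one can ask for a stronger conclusion. Let $T=Q_\beta\circ Q_{\beta'}^{-1}$ be the increasing map that carries $TW_{\beta'}$ to $TW_\beta$. The two endpoints in \eqref{pedreira} are the limits of $T(x)/x$ at $-\infty$ and at $+\infty$, and \eqref{pedreira} places the graph of $T$ above the two lines through the origin with these slopes. Do the same numbers bound the slope of $T$ everywhere?

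This is a question about the \emph{dispersive order} \cite[Section 3.B]{SS}. If $X$ and $X'$ have left-continuous quantile functions $Q$ and $Q'$, then $X\disp X'$ means that
\[
Q(q_2)-Q(q_1)\leq Q'(q_2)-Q'(q_1)\qquad\text{for all }0<q_1<q_2<1.
\]
Unlike stochastic domination, this order compares fluctuations, and in particular variances. We are not aware of an earlier comparison of this kind for Tracy-Widom laws.

The couplings in \cite{P,B1} show that a rescaled eigenvalue moves in one direction when $\beta$ changes. For the dispersive order we must know how its mean velocity depends on its position. The velocity is the center of mass of the ground state of the stochastic Airy operator. We will show that conditioning on a lower ground state energy pushes the ground state, on average, towards the origin.

The proof has two ingredients. The first is a Darboux transformation, the double commutation of \cite{GT}, which turns the conditioned Riccati diffusion into a quartic Gibbs measure with a positive external field. This step is in the spirit of the Matsumoto--Yor theorem \cite{MY} and of O'Connell's stochastic B\"acklund transformations \cite{OC}. Related integral transforms occur as symmetries of quantum Painlev\'e equations \cite{NY}, and Girsanov's theorem was applied to Riccati paths of ground states in \cite{CRR}. The second ingredient is a correlation inequality for this Gibbs measure, which we prove with Ginibre's duplicate variables \cite{G}.

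Our main result is the following.

\begin{theorem}\label{main}
Let $\beta'>\beta>0$ and $\alpha>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha\geq(\beta'/\beta)^{2/3}$;
\item[(ii)] $TW_\beta\disp\alpha TW_{\beta'}$;
\item[(iii)] $TW_\beta$ has the law of $g(TW_{\beta'})$ for some $\alpha$-Lipschitz map $g:\RR\to\RR$;
\item[(iv)] $\EE\varphi(TW_\beta-\EE TW_\beta)\leq\EE\varphi\big(\alpha(TW_{\beta'}-\EE TW_{\beta'})\big)$ for every convex $\varphi:\RR\to\RR$.
\end{enumerate}
Moreover, $\beta^{4/3}\Var TW_\beta$ is strictly increasing on $(0,\infty)$, and there is no $s<4/3$ for which $\beta^s\Var TW_\beta$ is nondecreasing on $(0,\infty)$.
\end{theorem}

Thus the gap $\beta^{2/3}Q_\beta(q)-\beta'^{2/3}Q_{\beta'}(q)$, which is nonnegative by \eqref{pedreira}, is also nonincreasing in $q$.

The same argument applies to the spiked laws $TW_{\beta,w}$ of Bloemendal and Vir\'ag \cite{BV}, for which $TW_{\beta,\infty}=TW_\beta$.

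\begin{theorem}\label{spiked}
Let $\beta>0$ and $0\leq w<w'\leq\infty$. Then $TW_{\beta,w'}\disp TW_{\beta,w}$.
\end{theorem}

For the orthogonal and symplectic laws, this answers our question at both endpoints.

\begin{corollary}\label{classical}
For $(\beta,\beta')=(1,4)$, the difference quotients of $T$ have infimum $4^{1/3}$ and supremum $4^{2/3}$. Furthermore, $TW_4\disp TW_2\disp TW_1$.
\end{corollary}

For a general pair, the left tails show that the infimum of the difference quotients is at most $(\beta'/\beta)^{1/3}$. We expect equality, but we prove it only for the pair $(1,4)$.

\section{The stochastic Airy operator and its ground state}\label{background}

Let $b$ be a standard Brownian motion. It is convenient to put the parameter in front of the linear potential. For $\kappa>0$ and $w\in(-\infty,\infty]$, consider
\[
H_{\kappa,w}=-\frac{d^2}{dt^2}+\kappa t+b'_t\quad\text{on }[0,\infty),\qquad f'(0)=wf(0),
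\]
where $w=\infty$ means $f(0)=0$. Let $\bar b$ be the linear interpolation of $b$ between the integers, and let $\xi=b-\bar b$. Then
\begin{equation}\label{growth}
|\bar b'(t)|+|\xi(t)|\leq C\sqrt{\log(2+t)}
\end{equation}
for a random $C$ with finite moments of all orders. Let $L^*$ be the space of functions with $\int_0^\infty (f'^2+(1+t)f^2)\,dt<\infty$. For finite $w$, minus the lowest eigenvalue of $H_{\kappa,w}$ is
\begin{equation}\label{variational}
X_{\kappa,w}=-\inf_{f\in L^*,\ \|f\|_2=1}\left\{wf(0)^2+\int_0^\infty\big(f'^2+(\kappa t+\bar b')f^2-2\xi ff'\big)\,dt\right\}.
\end{equation}
For $w=\infty$ one imposes $f(0)=0$ and omits the first term. The substitution $t\mapsto\kappa^{-1/3}t$ gives the operator of \cite{RRV,BV} with $\beta=4\kappa$, so
\begin{equation}\label{scaling}
X_{\kappa,w}\overset{d}{=}\kappa^{2/3}\,TW_{4\kappa,\,\kappa^{-1/3}w}.
\end{equation}

We use the following facts from \cite{RRV} and \cite[Section 2]{BV}. They are deterministic consequences of \eqref{growth}, so they hold for all $\kappa,w$ simultaneously. The spectrum is discrete, simple and bounded below, and the infimum in \eqref{variational} is attained at the ground state. The eigenfunctions with eigenvalue $-x$ are the solutions in $L^*$ of
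\begin{equation}\label{ode}
\psi''=(V+b')\psi,\qquad V(t)=x+\kappa t,
\end{equation}
that satisfy the boundary condition. Equation \eqref{ode} is an ordinary linear system for $(\psi,\psi'-\xi\psi)$, so its nonzero solutions are $C^1$ and have simple zeros. The absolute value of a minimizer is a minimizer, so for finite $w$ we can take the normalized ground state to be positive on $[0,\infty)$.

We also need four facts about the distributions. By \cite[Theorem 1.3]{RRV}, as $a\to\infty$,
\begin{equation}\label{tails}
\log\PP(TW_\beta>a)\sim-\tfrac23\beta a^{3/2},\qquad
\log\PP(TW_\beta<-a)\sim-\tfrac1{24}\beta a^3.
\end{equation}
By \cite[Theorem 1.7]{BV}, $TW_{\beta,w}\to TW_\beta$ in law as $w\to\infty$. By \cite[Corollary 1.10 and Remark 1.11]{BV}, which recover a result of Wang,
\begin{equation}\label{wang}
TW_{4,0}\overset{d}{=}2^{-2/3}TW_1.
\end{equation}
Finally, Allez and Dumaz \cite{AD} proved that, after a deterministic centering, $\beta^{2/3}(\log\frac1\beta)^{1/3}TW_\beta$ converges in law to a nondegenerate Gumbel variable as $\beta\to0$.

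\medskip
For finite $w$, the variable $X_{\kappa,w}$ is integrable. Indeed, a fixed test function bounds it below by a Gaussian variable. The inequalities $|w|f(0)^2\leq\frac12\|f'\|_2^2+2w^2$ and $|2\xi ff'|\leq\frac12f'^2+2\xi^2f^2$ bound it above by $2w^2+\sup_t(|\bar b'|+2\xi^2-\kappa t)$. Using the normalized ground state $\psi$ of $H_{\kappa,w}$ as a test function, we also get, for finite $w,w'$,
\begin{equation}\label{subgradient}
X_{\kappa',w'}\geq X_{\kappa,w}-(\kappa'-\kappa)\int_0^\infty t\psi(t)^2\,dt-(w'-w)\psi(0)^2.
\end{equation}

For every $x$, equation \eqref{ode} has an eventually positive solution $\psi_x$ with
\begin{equation}\label{weyl}
\psi_x'(t)/\psi_x(t)\sim-\sqrt{\kappa t}\qquad(t\to\infty).
\end{equation}
To see this, note that $\eta=\psi'/\psi-\xi$ solves $\eta'=V+\bar b'-(\eta+\xi)^2$. By \eqref{growth}, for each $\varepsilon\in(0,1)$ there is a time $t_\varepsilon$ such that a solution run backwards cannot leave the strip $|\eta+\sqrt{\kappa t}|\leq\varepsilon\sqrt{\kappa t}$ while $t\geq t_\varepsilon$. A subsequential limit of the solutions with $\eta(n)=-\sqrt{\kappa n}$ gives \eqref{weyl}. By l'H\^opital's rule, for $a$ beyond the last zero of $\psi_x$,
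\begin{equation}\label{hopital}
\int_t^\infty\psi_x^2\sim\frac{\psi_x(t)^2}{2\sqrt{\kappa t}},\qquad
\int_a^t\psi_x^{-2}\sim\frac{\psi_x(t)^{-2}}{2\sqrt{\kappa t}}.
\end{equation}
Hence $\psi_x\in L^*$, while the second solution $\psi_x\int_a^t\psi_x^{-2}$ is not square integrable. In particular, up to a constant factor, $\psi_x$ is unique and its restriction to $[L,\infty)$ depends only on the increments of $b$ after time $L$. For finite $w$,
\begin{equation}\label{characterization}
X_{\kappa,w}=x\quad\Longleftrightarrow\quad\psi_x>0\text{ on }[0,\infty)\ \text{ and }\ \psi_x'(0)=w\psi_x(0).
\end{equation}

We now introduce the Darboux transformation. On a half-line where $\psi=\psi_x$ is positive, put
\[
p_t=\frac{\psi'(t)}{\psi(t)},\qquad \rho_t=\frac{\psi(t)^2}{\int_t^\infty\psi^2},\qquad Y_t=p_t+\rho_t.
\]
These satisfy
\begin{equation}\label{riccati}
dp=(V-p^2)\,dt+db,\qquad \rho'=Y^2-p^2=2Y\rho-\rho^2.
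\end{equation}
Suppose that $\psi$ is the normalized ground state of $H_{\kappa,w}$, with $w$ finite. Then $Y$ is the logarithmic derivative of $\phi=\psi/\int_t^\infty\psi^2$, and $\phi^2$ is the derivative of $1/\int_t^\infty\psi^2$. We can therefore recover the ground state from $Y$:
\begin{equation}\label{recover}
\psi(0)^2=Y_0-w,\qquad
\int_0^t\psi^2=\frac{I_t}{1+I_t},\qquad
I_t=(Y_0-w)\int_0^t\exp\Big(2\int_0^yY\Big)dy.
\end{equation}
By \eqref{weyl} and \eqref{hopital} we have $p_L\sim-\sqrt{\kappa L}$ and $\rho_L\sim2\sqrt{\kappa L}$. Integrating the two equations in \eqref{riccati}, we find that almost surely
\begin{equation}\label{asymptotics}
Y_L\sim\sqrt{\kappa L},\qquad\frac1L\int_0^L(Y_t^2-\kappa t)\,dt\longrightarrow X_{\kappa,w}\qquad(L\to\infty).
\end{equation}

\section{Proof of Theorems \ref{main} and \ref{spiked}}\label{proofs}

We first find the law of $Y$ given the eigenvalue, and then show that the ground state depends monotonically on the eigenvalue. Integrating in $\kappa$ and in $w$ gives the comparisons. At the end, the tails show that the constants are optimal.

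\subsection{The conditional law of the ground state}

Fix $\kappa>0$ and, for the next two lemmas, $x\in\RR$. Set
\[
h=1+3\kappa,\qquad A(t,y)=\frac{y^3}{3}-V(t)y,\qquad
\Phi(t,y,\rho)=2A(t,y-\rho)-A(t,y)+2\kappa\log\rho.
\]
Call a measure on $\RR\times(0,\infty)$ \emph{admissible at time $L$} if it has the form $e^{\Phi(L,z,\rho)}\nu(dz)\,d\rho$ with $\nu$ locally finite. Let $\WW_{L,z}$ be the law of a Brownian path run backwards from the value $z$ at time $L$, and put $\WW_{L,\nu}=\int\WW_{L,z}\,\nu(dz)$.

Given terminal values $(Y_L,\rho_L)$, we can solve \eqref{riccati} backwards. Explicitly, take a solution $\psi$ of \eqref{ode} with $\psi(L)>0$ and $\psi'(L)/\psi(L)=Y_L-\rho_L$, and set
\begin{equation}\label{backward}
p_t=\frac{\psi'(t)}{\psi(t)},\qquad\rho_t=\frac{\psi(t)^2}{\psi(L)^2/\rho_L+\int_t^L\psi^2},\qquad Y=p+\rho.
\end{equation}
The pair $(Y,\rho)$ \emph{survives} to time $a$, meaning that it does not explode in $\RR\times(0,\infty)$, exactly when $\psi>0$ on $[a,L]$.

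\begin{lemma}\label{intertwining}
Let $0\leq a<L$. Suppose that $(Y_L,\rho_L)$ has the subprobability law $e^{\Phi(L,z,\rho)}\nu(dz)\,d\rho$ and is independent of the increments of $b$ on $[a,L]$. On the event of survival to time $a$, the joint law of $Y|_{[a,L]}$ and $\rho_a$ is
\[
\exp\left(\Phi(a,Y_a,\rho_a)+\int_a^L\Big(hY-\tfrac12(Y^2-V)^2\Big)dt\right)\WW_{L,\nu}(dY)\,d\rho_a.
\]
In particular, the law of $(Y_a,\rho_a)$ on this event is admissible at time $a$.
\end{lemma}

\begin{proof}
Put $c_1=p^2-V$ and $c_2=Y^2-V$, where $p=Y-\rho$. In the reversed time $s=L-t$, equations \eqref{riccati} become
\[
dY=\mu\,ds+dB,\qquad d\rho=(c_1-c_2)\,ds,\qquad\mu=2c_1-c_2=\partial_y\Phi,
\]
where $B$ is a Brownian motion. Condition on the terminal values, so that $\rho$ is an adapted functional of $Y$. Apply Girsanov's theorem up to the exit time of $(Y,\log\rho)$ from $[-n,n]^2$, and let $n\to\infty$. On survival, the law of $Y$ has density $\exp(\int\mu\,dY-\frac12\int\mu^2ds)$ with respect to Wiener measure, restricted to the paths for which $\rho$ stays finite.

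Since $(c_1-c_2)/\rho=-(Y+p)$, It\^o's formula gives
\begin{align*}
d\Phi&=\mu\,dY+\Big[(1+\kappa)(2p-Y)+\Big(\frac{2\kappa}{\rho}-2c_1\Big)(c_1-c_2)\Big]ds\\
&=\mu\,dY+\big[2p-hY-2c_1(c_1-c_2)\big]ds.
\end{align*}
Also $\frac12\mu^2=2c_1(c_1-c_2)+\frac12c_2^2$. The density is therefore
\[
\exp\left(\Phi(a,Y_a,\rho_a)-\Phi(L,Y_L,\rho_L)+\int_a^L\big(hY-2p-\tfrac12c_2^2\big)dt\right).
\]
The factor $e^{-\Phi(L,Y_L,\rho_L)}$ cancels against the terminal law.

Now fix the path $Y$. The equation $\rho'=2Y\rho-\rho^2$ has a positive forward solution on $[a,L]$ for every $\rho_a>0$. So $\rho_a\mapsto\rho_L$ is a diffeomorphism from $(0,\infty)$ onto the set of terminal values for which the backward solution stays finite. Its derivative is $\exp\int_a^L(2Y-2\rho)=\exp\int_a^L2p$. Changing variables from $\rho_L$ to $\rho_a$ removes the term $-2p$ and proves the formula.
\end{proof}

\begin{lemma}\label{infinity}
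Let $(Y,\rho)$ be defined from $\psi_x$. For each $L\geq0$, the law of $(Y_L,\rho_L)$ on the event $\{\psi_x>0\text{ on }[L,\infty)\}$ is admissible at time $L$.
\end{lemma}

\begin{proof}
For large $n$, start the backward system at time $n$ from $(z_n,\varrho_n)$. Here $z_n=\sqrt{V(n)}$, and $\varrho_n$ is independent of $b$ with density proportional to $e^{\Phi(n,z_n,\cdot)}$. By Lemma \ref{intertwining}, its law at time $L$, on survival, is admissible.

Write $z_n-\varrho_n=z_ny_n$. The density of $y_n$ is proportional to
\[
(1-y)^{2\kappa}\exp\big(2z_n^3(y^3/3-y)\big),\qquad y<1.
\]
On $(-\infty,1]$ the function $y^3/3-y$ has its unique maximum at $-1$. Hence $y_n\to-1$ in probability, and almost surely along a subsequence, to which we pass. By \eqref{weyl}, $\delta_n=z_ny_n-\psi_x'(n)/\psi_x(n)$ is $o(\sqrt n)$.

Choose $a>L$ beyond the last zero of $\psi_x$. On $[a,n]$, the solution used in \eqref{backward} can be taken to be
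\[
\psi^{(n)}(t)=\psi_x(t)\left(1-\delta_n\psi_x(n)^2\int_t^n\psi_x^{-2}\right).
\]
By \eqref{hopital}, the factor in parentheses tends to $1$ uniformly on $[a,n]$, and its derivative at $a$ tends to $0$. Thus $\psi^{(n)}\to\psi_x$ in $C^1[L,a]$, and the denominator of $\rho_L$ converges to $\int_L^\infty\psi_x^2$.

If $\psi_x(L)\neq0$, the indicators of survival also converge, because zeros are simple. If $\psi_x(L)=0$, the values of $\rho_L$ tend to $0$. It follows that our admissible laws converge vaguely on $\RR\times(0,\infty)$ to the law in the statement. A locally finite measure is admissible exactly when its product with $e^{-\Phi}$ is invariant under translations of $\rho$ within $(0,\infty)$. This property passes to vague limits.
\end{proof}

For $w,x,z\in\RR$ and $L>0$, let $\Gamma_x^{L,z}$ be the probability measure on $C[0,L]$ whose density with respect to $\WW_{L,z}$ is proportional to
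\begin{equation}\label{gibbs}
D(Y)=\mathbf 1_{\{Y_0>w\}}(Y_0-w)^{2\kappa-1}
\exp\left(xY_0-\frac{Y_0^3}{3}+\int_0^L\Big(hY+(x+\kappa t)Y^2-\frac{Y^4}{2}\Big)dt\right).
\end{equation}
We omit $\kappa$ and $w$ from the notation. The normalizing constant is finite for every $x$, since $2\kappa-1>-1$ and the exponent is bounded above on $\{Y_0>w\}$.

\begin{proposition}\label{conditional}
Fix $\kappa>0$, and let $Y$ be defined from the ground state of $H_{\kappa,w}$. For Lebesgue-almost every $w\in\RR$ and every integer $L\geq1$, the conditional law of $Y|_{[0,L]}$ given $X_{\kappa,w}=x$ and $Y_L=z$ is $\Gamma_x^{L,z}$.
\end{proposition}

\begin{proof}
By \eqref{subgradient}, the function $w\mapsto X_{\kappa,w}$ is convex and strictly decreasing, with derivative $-\psi(0)^2=-\rho_0$ almost everywhere. We change variables from $w$ to $x$ using \eqref{characterization}, and then take expectations. For measurable $g\geq0$, this gives
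\[
\int_\RR\EE\, g(w,X_{\kappa,w},Y)\,dw
=\int_\RR\EE\left[\mathbf 1_{\{\psi_x>0\text{ on }[0,\infty)\}}\frac{g(Y_0-\rho_0,x,Y)}{\rho_0}\right]dx,
\]
where on the right $(Y,\rho)$ is defined from $\psi_x$.

Let $g$ depend on the path only through $[0,L]$. Apply Lemma \ref{infinity} at time $L$ and Lemma \ref{intertwining} on $[0,L]$, and then substitute $w=Y_0-\rho_0$ with $Y$ fixed. The right side becomes
\[
\iint c(w,x)\int g(w,x,Y)\,D(Y)\,\WW_{L,\nu_x}(dY)\,dx\,dw,
\]
where $c(w,x)=\exp(2A(0,w)-\frac12\int_0^LV^2)$ and $\nu_x$ is supplied by Lemma \ref{infinity}. Disintegrating with respect to $(w,x,Y_L)$ proves the claim.
\end{proof}

\subsection{A correlation inequality}

From now on $w\geq0$. Fix $t>0$, and let $\Psi$ be either of the functionals
\begin{equation}\label{functionals}
\Psi(Y)=\frac{I_t}{1+I_t}\qquad\text{or}\qquad\Psi(Y)=\min(Y_0-w,c),\quad c>0,
\end{equation}
with $I_t$ as in \eqref{recover}. On $\{Y_0>w\}$, both are bounded and nondecreasing in the path, and both depend only on $Y|_{[0,t]}$.

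Increasing $x$ in \eqref{gibbs} rewards large values of $Y^2$ whatever the sign of $Y$, so the monotonicity of $\Psi$ does not by itself give the next lemma. We will also use that the field $h$ is at least $1$.

\begin{lemma}\label{correlation}
For $L\geq t$, the mean of $\Psi$ under $\Gamma_x^{L,z}$ is nondecreasing in $z$. If $z\geq0$, it is also nondecreasing in $x$.
\end{lemma}

\begin{proof}
Take independent paths $Y$ and $\tilde Y$ with the same $x$ and with terminal values $z<\tilde z$. If they never meet, then $\Psi(Y)\leq\Psi(\tilde Y)$. On the event that they meet, exchanging their portions before the last meeting time preserves the joint law. After that time $Y\leq\tilde Y$, so the values of $\Psi(\tilde Y)-\Psi(Y)$ before and after the exchange have a nonnegative sum. This proves the first claim.

For the second claim, let $Y$ and $\tilde Y$ be independent with law $\Gamma_x^{L,z}$, and put $u=(Y+\tilde Y)/2$ and $v=(Y-\tilde Y)/2$. The measures form an exponential family in $x$, so the derivative of the mean is
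\begin{equation}\label{covariance}
\Cov\Big(\Psi(Y),\,Y_0+\int_0^LY^2\Big)
=2\,\EE[v_0\Psi(u+v)]+4\int_0^L\EE[u_sv_s\Psi(u+v)]\,ds.
\end{equation}

Under $\WW_{L,z}\otimes\WW_{L,z}$, the paths $u$ and $v$ are independent backward Brownian motions of variance $1/2$, started from $z$ and from $0$. The weight $D(u+v)D(u-v)$ has the form
\begin{equation}\label{weight}
\exp\Big(2h\int_0^Lu\Big)\times\big(\text{a function of $u_0$ and of the paths $|u|$ and $|v|$}\big),
\end{equation}
and it vanishes unless $u_0-|v_0|>w$.

By an excursion we mean a component in $[0,L]$ of the set where a path is nonzero. Fix $s\in[0,L)$. Changing the sign of $v$ on its excursion containing $s$ preserves both Wiener measure and the weight. Since $\Psi$ is nondecreasing, this gives
\begin{equation}\label{vflip}
\EE[v_s\Psi(u+v)\mid u]\geq0.
\end{equation}
In particular the first term of \eqref{covariance} is nonnegative.

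Consider now $\EE[u_sv_s\Psi(u+v)]$. If the excursion of $u$ containing $s$ also contains $0$ or $L$, then $u_s>0$, because $u_0>w\geq0$ and $u_L=z\geq0$. By \eqref{vflip}, this event makes a nonnegative contribution.

On the complementary event, changing the sign of that excursion of $u$ also preserves Wiener measure. Let $f$ equal $|u|$ on the excursion of $u$ containing $s$, and zero elsewhere. Define $e$ from $v$ in the same way. Then $f(0)=0$, and the four sign choices turn $u+v$ into
\[
Y^{\sigma,\tau}=R+\sigma f+\tau e,\qquad\sigma,\tau\in\{-1,1\},
\]
for one path $R$. We have $u_sv_s=\sigma\tau f(s)e(s)$. By \eqref{weight}, the weight depends on the signs only through $\exp(h\sigma\ell)$, where $\ell=2\int_0^Lf$. Averaging over the four choices, we see that it suffices to prove
\begin{equation}\label{four}
\exp(h\ell)\big[\Psi(Y^{1,1})-\Psi(Y^{1,-1})\big]\geq\exp(-h\ell)\big[\Psi(Y^{-1,1})-\Psi(Y^{-1,-1})\big].
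\end{equation}

For the second functional in \eqref{functionals}, the two brackets are equal and nonnegative. For the first, let $(\sigma,\tau)$ range over $[-1,1]^2$, where $Y_0^{\sigma,\tau}>w$ throughout. For $0\leq y\leq t$ put
\[
E(y)=\exp\Big(2\int_0^yY^{\sigma,\tau}\Big),\qquad
F(y)=2\int_0^yf,\qquad
G(y)=e(0)+2(Y_0^{\sigma,\tau}-w)\int_0^ye.
\]
Both $F$ and $G$ are nonnegative and nondecreasing. Since $f(0)=0$, the function $G$ does not depend on $\sigma$. Write $I=I_t(Y^{\sigma,\tau})$ and $\bar F=\int_0^tFE/\int_0^tE$, so that $0\leq\bar F\leq\ell$. Then
\[
\partial_\sigma I=\bar FI,\qquad
\partial_\tau I=\int_0^tGE\geq0,\qquad
\partial_\sigma\partial_\tau I=\int_0^tFGE\geq\bar F\,\partial_\tau I,
\]
where the last step is Chebyshev's inequality for two nondecreasing functions. As $\partial_\tau\Psi=\partial_\tau I/(1+I)^2$, we obtain
\[
\partial_\sigma\partial_\tau\Psi\geq\bar F\Big(1-\frac{2I}{1+I}\Big)\partial_\tau\Psi\geq-\ell\,\partial_\tau\Psi\geq-h\ell\,\partial_\tau\Psi.
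\]
Thus $\exp(h\sigma\ell)\,\partial_\tau\Psi$ is nondecreasing in $\sigma$. Integrating over $\tau\in[-1,1]$ gives \eqref{four}.
\end{proof}

\begin{proposition}\label{localization}
Fix $\kappa>0$, and let $\psi$ be the normalized ground state of $H_{\kappa,w}$. For Lebesgue-almost every $w\geq0$, there is a set of full measure for the law of $X_{\kappa,w}$ on which
\[
\EE\Big[\int_0^\infty t\psi(t)^2dt\ \Big|\ X_{\kappa,w}=x\Big]
\]
is nonincreasing in $x$, and $\EE[\psi(0)^2\mid X_{\kappa,w}=x]$ is nondecreasing in $x$.
\end{proposition}

\begin{proof}
Take $w\geq0$ as in Proposition \ref{conditional}. For $x$ in a set of full measure, the conditional law of $Y$ given $X_{\kappa,w}=x$ satisfies \eqref{asymptotics}, and also the conclusion of that proposition for every integer $L$. Take $x<\tilde x$ in this set, and let $Y$ and $\tilde Y$ be independent with the corresponding conditional laws.

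By \eqref{asymptotics}, both paths are eventually positive and
\[
\frac1L\int_0^L(\tilde Y^2-Y^2)\longrightarrow\tilde x-x>0.
\]
So the closed set $\mathcal S=\{s:\tilde Y_s\geq Y_s\geq0\}$ is almost surely unbounded. For an integer $L>t$, let $\Omega_L$ be the event that $\mathcal S$ meets $[t,L]$. On $\Omega_L$, let $S$ be the largest point of $\mathcal S\cap[t,L]$.

The time $S$ is a stopping time for the two paths run backwards from $L$. Condition on both paths on $[S,L]$. By the strong Markov property of Brownian motion and the multiplicative form of \eqref{gibbs}, their restrictions to $[0,S]$ are then independent, with laws $\Gamma_x^{S,Y_S}$ and $\Gamma_{\tilde x}^{S,\tilde Y_S}$. Lemma \ref{correlation} gives
\[
\EE\big[(\Psi(\tilde Y)-\Psi(Y))\mathbf 1_{\Omega_L}\big]\geq0.
\]
Since $\Psi$ is bounded and $\PP(\Omega_L)\to1$, we conclude that $\EE\Psi(\tilde Y)\geq\EE\Psi(Y)$.

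By \eqref{recover}, the conditional means of $\int_0^t\psi^2$ and of $\min(\psi(0)^2,c)$ are therefore nondecreasing in $x$, for all $t,c>0$. To finish, use $\int_0^\infty t\psi^2\,dt=\int_0^\infty(1-\int_0^t\psi^2)\,dt$ and let $c\to\infty$.
\end{proof}

\subsection{From the ground state to the quantiles}

The next lemma makes precise the idea that a quantile moves with the conditional mean velocity of the random variable.

\begin{lemma}\label{criterion}
Let $J$ be an open interval. For $s\in J$, let $X_s$ be an integrable random variable and $M_s$ a nonnegative one, with $X_{s'}\geq X_s-(s'-s)M_s$ for all $s,s'\in J$. Write $m_s(X_s)=\EE[M_s\mid X_s]$, and let $a<c$ be points of $J$. If for almost every $s\in(a,c)$ the function $m_s$ is nonincreasing on a set of full measure for the law of $X_s$, then $X_a\disp X_c$. If it is nondecreasing instead, then $X_c\disp X_a$.
\end{lemma}

\begin{proof}
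The hypothesis with $s'<s$ shows that $M_s$ is integrable. Let $Q^{(s)}$ be the quantile function of $X_s$, and put
\[
K(s,q)=\int_q^1Q^{(s)}(y)\,dy=\max\big\{\EE[X_s\chi]:0\leq\chi\leq1,\ \EE\chi=1-q\big\}.
\]
The maximum is attained at a function $\chi$ of $X_s$. Using this same $\chi$ at the parameter $s'$, we get
\[
K(s',q)\geq K(s,q)-(s'-s)\int_q^1m_s(Q^{(s)}(y))\,dy.
\]
So $K(\cdot,q)$ is convex, and this inequality identifies its derivative almost everywhere. Therefore
\[
\int_q^1\big(Q^{(a)}-Q^{(c)}\big)(y)\,dy=\int_a^c\left(\int_q^1m_s(Q^{(s)}(y))\,dy\right)ds.
\]
In the first case the right side is convex in $q$, so $Q^{(a)}-Q^{(c)}$ is nonincreasing. In the second case it is concave, so $Q^{(a)}-Q^{(c)}$ is nondecreasing.
\end{proof}

The dispersive order passes to limits in law, because quantile functions converge almost everywhere.

\begin{proof}[Proof of Theorem \ref{spiked}]
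Fix $\kappa=\beta/4$. By \eqref{subgradient} and Proposition \ref{localization}, Lemma \ref{criterion} applies with $s=w$ and $M_s=\psi(0)^2$. It gives $X_{\kappa,w'}\disp X_{\kappa,w}$ for $0\leq w<w'<\infty$. Now use \eqref{scaling}, and let $w'\to\infty$ for the remaining case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first show that (i) implies (ii). Let $M=\int t\psi^2$. The set of pairs $(\kappa,w)$ for which $\EE[M\mid X_{\kappa,w}=x]$ is nonincreasing is measurable, since this property can be tested by conditioning on intervals with rational endpoints. By Proposition \ref{localization} and Fubini's theorem, for almost every $w\geq0$ the property holds for almost every $\kappa$. For such $w$, Lemma \ref{criterion} with $s=\kappa$ gives
\[
X_{\kappa,w}\disp X_{\kappa',w}\qquad\text{for all }0<\kappa<\kappa'.
\]
Let $w\to\infty$ through these values. By \eqref{scaling},
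\begin{equation}\label{result}
\beta^{2/3}TW_\beta\disp\beta'^{2/3}TW_{\beta'},
\end{equation}
which gives (ii) for every $\alpha\geq(\beta'/\beta)^{2/3}$.

If (ii) holds, the rule $g(Q_{\beta'}(q))=Q_\beta(q)$ defines an $\alpha$-Lipschitz function, which extends to $\RR$. This is (iii). The implication from (ii) to (iv) is the standard fact that $X\disp X'$ implies $X-\EE X\leq X'-\EE X'$ in the convex order when the means are finite \cite[Section 3.B]{SS}.

For the converse implications we use the tails. If (iii) holds, then
\[
\PP(TW_\beta>a)\leq\PP\big(\alpha|TW_{\beta'}|>a-g(0)\big).
\]
By \eqref{tails}, this forces $\beta\geq\beta'\alpha^{-3/2}$, which is (i). If (iv) holds, take $\varphi(y)=(y-a)_+$. By \eqref{tails}, the logarithms of the two sides are asymptotic to $-\frac23\beta a^{3/2}$ and $-\frac23\beta'(a/\alpha)^{3/2}$, and (i) follows again.

It remains to treat the variance. With $r=\beta'/\beta$, the tails \eqref{tails} give
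\begin{equation}\label{ratios}
\lim_{q\to0}\frac{Q_\beta(q)}{Q_{\beta'}(q)}=r^{1/3},\qquad
\lim_{q\to1}\frac{Q_\beta(q)}{Q_{\beta'}(q)}=r^{2/3}.
\end{equation}
A variable with quantile function $Q$ has variance $\frac12\iint(Q(q_1)-Q(q_2))^2dq_1dq_2$. So \eqref{result} implies $\beta^{4/3}\Var TW_\beta\leq\beta'^{4/3}\Var TW_{\beta'}$. Equality would make $Q_\beta-r^{2/3}Q_{\beta'}$ constant, contrary to the first limit in \eqref{ratios}.

Finally, the theorem of Allez and Dumaz and Fatou's lemma give
\[
\liminf_{\beta\to0}\ \beta^{4/3}\big(\log\tfrac1\beta\big)^{2/3}\Var TW_\beta>0.
\]
For $s<4/3$ it follows that $\beta^s\Var TW_\beta\to\infty$ as $\beta\to0$, so this function is not nondecreasing.
\end{proof}

\begin{proof}[Proof of Corollary \ref{classical}]
Theorem \ref{spiked} and \eqref{wang} give $TW_4\disp2^{-2/3}TW_1$, and Theorem \ref{main} gives $TW_1\disp4^{2/3}TW_4$. Hence every difference quotient of $T$ lies in $[4^{1/3},4^{2/3}]$. By \eqref{ratios}, neither bound can be improved. Applying Theorem \ref{main} to the pairs $(1,2)$ and $(2,4)$, we also obtain
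\[
TW_4\disp2^{-2/3}TW_1\disp TW_2\disp2^{2/3}TW_4\disp TW_1.\qedhere
\]
\end{proof}

\end{document}
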